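\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Lower Bounds, Randomization, and Noise\\ for Pansu Gradient Methods on Signature Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
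\maketitle

\begin{abstract}
Fitting a forecast for paths often means minimizing a function of signatures.
Bonnier and Oberhauser proposed to do this with the Pansu gradient, which records how the objective reacts when a short straight segment is appended to a path.
We ask how much any method can achieve with this information.
We consider signatures in dimension $d\ge2$ truncated at level $M\ge2$, objectives that are strongly convex with Lipschitz gradient on a ball in log-signature coordinates, and methods that see $n$ Pansu gradients but no function values.
The best worst-case error of a deterministic method is of exact order $n^{-M/(M-1)}$.
In contrast, a randomized method achieves $O(e^{-cn})$ when the gradients are exact.
Under Gaussian noise of size $0<\sigma\le1$ the best error is of order $n^{-3M/(2M-2)}+(\sigma^2/n)^{M/(2M-1)}$, up to a factor $\log^4(n/\sigma)$ in the first term.
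The hard objectives can be taken to be scoring rule risks for convex losses arbitrarily close to the quadratic one.
\end{abstract}

\section{Introduction}

Gradient descent owes much of its popularity to its guarantees.
For a strongly convex function with Lipschitz gradient, $n$ exact gradients give an exponentially small error, and $n$ gradients with a fixed level of noise give an error of order $1/n$, see \cite{NY}.
In their work on scoring rules for unparametrized paths, or \emph{tracks}, Bonnier and Oberhauser \cite{BO} carry this method over to the group $G$ of signatures.
They use the Pansu gradient $Df$ and the update
\begin{equation}\label{eq:update}
g_{k+1}=g_k\,e^{-\eta Df(g_k)},
\end{equation}
and they state a convergence theorem for objectives that they call geometrically convex.
This article determines how far such guarantees can be pushed, for \eqref{eq:update} and for every other method that relies on Pansu gradients alone.

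\paragraph{What a Pansu Gradient Does Not See.}
For paths in $\R^d$ the Pansu gradient consists of $d$ numbers, however many signature levels are used.
The effect of areas and higher iterated integrals on the objective is visible only through commutators.
Geometric convexity avoids this difficulty, since it forces the objective to depend on the increment of the track alone.
It excludes even the quadratic loss of \cite{BO}, on which \eqref{eq:update} can stop away from the minimizer.
On the other hand, $Df$ determines $f$ up to a constant.
One may therefore hope that momentum, adaptive steps, or finite differences restore the classical rates.

\paragraph{Three Regimes.}
Fix $d\ge2$ and a truncation level $M\ge2$.
Consider objectives that are strongly convex with Lipschitz gradient on a ball in log-signature coordinates.
Allow a method to evaluate $Df$ at $n$ adaptively chosen points, and give it no other access to $f$.
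Our main result, Theorem~\ref{thm:main}, gives the following orders for the best worst-case value of $f(\hat g)-\min f$, in expectation if the output $\hat g$ is random.
\begin{center}
\begin{tabular}{lll}
\toprule
Gradients & Method & Error\\
\midrule
exact & deterministic & $n^{-M/(M-1)}$\\
exact & randomized & at most $e^{-cn}$\\
Gaussian noise, $0<\sigma\le1$ & randomized & $n^{-3M/(2M-2)}+(\sigma^2/n)^{M/(2M-1)}$\\
\bottomrule
\end{tabular}
\end{center}
The first row is sharp up to constants.
So is the last, except that our lower bound loses a factor $\log^4(n/\sigma)$ in its first term.
Thus accuracy $\varepsilon$ costs a deterministic method $\varepsilon^{-(1-1/M)}$ queries, while a randomized method needs only $O(\log(1/\varepsilon))$.
This exponential advantage is lost as soon as the noise is at least a fixed power of $\varepsilon$.
For fixed noise, the exponent $M/(2M-1)$ decreases with $M$ towards $1/2$, which is the exponent for optimization from noisy function values \cite{PT,Shamir}.

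\paragraph{Loops and Invisible Perturbations.}
The exponents have a simple origin.
To move by $h$ in the top level of the signature one has to append a loop of length about $h^{1/M}$.
To locate the minimizer to within $h$, it suffices to integrate $Df$ along such loops with error $h^2$.
The main task is to show that no other arrangement of queries does substantially better, although the queries may cluster at arbitrarily small scales.
For this we construct, for any $n$ points, a perturbation that moves the minimizer and whose Pansu gradient vanishes at all of these points.
After rescaling, its second derivatives are $O(n)$, regardless of the distances between the points.

\paragraph{Outline.}
Section~\ref{sec:setting} fixes the setting and states the main result.
Section~\ref{sec:perturb} constructs the perturbations, and Section~\ref{sec:lower} derives the lower bounds from them.
Section~\ref{sec:upper} gives the methods that attain the upper bounds.
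Section~\ref{sec:scoring} identifies the hard objectives with risks of the scoring rules in \cite{BO}.

\subsection{Related Work}

The closest result is \cite[Theorem 5.6]{BO}, which concerns convergence without a rate.
We know of no earlier complexity bounds for the Pansu gradient oracle.
Our notion of complexity is that of Nemirovski and Yudin \cite{NY}.
On Riemannian manifolds, curvature is known to obstruct acceleration \cite{HM,CB}, see also \cite{Han} for higher-order oracles, and rates for momentum methods on Lie groups are given in \cite{KT}.
All of these works use the full gradient.

In control theory, Brockett's theorem \cite{Brockett} explains why a continuous feedback of the kind \eqref{eq:update} should not be expected to reach an isolated minimizer from every nearby point.
It does not constrain methods with memory.
The use of loops to reach the missing directions is classical, and Lie bracket approximations are also used for optimization from function values \cite{AKP}.
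Gassiat and Suciu \cite{GS} show that a random rough initialization helps a gradient flow on the space of controls.
Their gradient varies the whole path and is a different oracle.

Several of our tools are borrowed.
Lemma~\ref{lem:invisible} is a quantitative statement for finite sets in the spirit of Alberti's Lusin theorem for gradients \cite{Alberti} and of the work on tangency sets in \cite{Balogh,AMM}.
The reduction to a magnetic gradient in the plane is familiar from \cite{Montgomery}.
The quadrature rates $m^{-1}$ and $m^{-3/2}$ for Lipschitz integrands go back to Bakhvalov \cite{Bakhvalov}.
Gaussian priors and two-point tests are standard routes to lower bounds \cite{TWW,Tsybakov}.
Finally, the randomized method rests on a square function estimate of the type studied by Dorronsoro \cite{Dorronsoro}.

\section{Pansu Gradients, Convexity, and Oracles}\label{sec:setting}

\paragraph{The Signature Group.}
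Throughout, $d,M\ge2$ and
\[
\theta\coloneqq1-1/M .
\]
Let $\cH=\bigoplus_{k=0}^M(\R^d)^{\otimes k}$ be the truncated tensor algebra, with the inner product for which the words in $e_1,\dots,e_d$ are orthonormal.
Let $\fg\subset\cH$ be the Lie algebra generated by $\R^d$, and put $N=\dim\fg$ and $G=\exp\fg$.
By Chow's theorem every element of $G$ is a finite product of exponentials $e^v$ with $v\in\R^d$, so $G$ is the set of truncated signatures $\Phi(\bx)$ of tracks, see \cite[Chapter 7]{FV}.
The dilation $\delta_\lambda$ is the automorphism that multiplies level $k$ by $\lambda^k$.

We use the log-signature $z=\log g$ as coordinates on $G$ and write $f(g)$ and $f(z)$ interchangeably.
For functions on $G$, the symbols $\nabla$ and $\nabla^2$ refer to these coordinates.
Each $Z\in\fg$ defines a left-invariant vector field
\[
Zf(g)=\frac{d}{dt}\Big|_{t=0}f(ge^{tZ}),
\]
which has polynomial coefficients in $z$.
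The \emph{Pansu gradient} of a $C^1$ function is $Df=(e_1f,\dots,e_df)$.
It represents the Pansu derivative used in \cite{BO}: if $g'\in G$ has first level $v$, then $f(g\,\delta_\lambda g')=f(g)+\lambda\langle Df(g),v\rangle+o(\lambda)$.

\paragraph{A Toy Example: The Quadratic Loss.}
The experiments in \cite{BO} use the loss $f(g)=|g-1|^2$.
If $Z\in\fg$ has degree $M$, then $e^Z=1+Z$ and $e^Ze_j=e_j$.
Hence $e_jf(e^Z)=2\langle Z,e_j\rangle=0$.
All of these points are fixed by \eqref{eq:update}, although the only minimizer is the unit.

The convergence theorem of \cite{BO} assumes \emph{geometric convexity},
\begin{equation}\label{eq:geom}
f\big(g\,\delta_\lambda(g^{-1}g')\big)\le(1-\lambda)f(g)+\lambda f(g'),\qquad g,g'\in G,\quad 0\le\lambda\le1 .
\end{equation}
This is the strong H-convexity of \cite{DGN}, which is known to be very restrictive \cite{CCP}.
We include the short argument.

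\begin{proposition}
A locally Lipschitz function on $G$ that satisfies \eqref{eq:geom} depends only on the first level of its argument.
In particular, it cannot have a unique minimizer.
\end{proposition}
\begin{proof}
If $g$ and $g'$ have the same first level, then $\delta_\lambda(g^{-1}g')=1+O(\lambda^2)$.
So \eqref{eq:geom} gives $\lambda(f(g')-f(g))\ge-O(\lambda^2)$, and $f(g')\ge f(g)$.
Now exchange $g$ and $g'$.
\end{proof}

\paragraph{The Objectives.}
We need a class that contains the quadratic loss near its minimizer, and we take the standard class of smooth convex optimization.
Fix $R>0$ and $0<\alpha<\beta$, and put $B=\{g\in G:|\log g|<2R\}$.
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d,M,R,\alpha,\beta$ and may change from line to line.

\begin{definition}
The class $\cF$ consists of the functions $f:B\to\R$ with Lipschitz gradient such that $\alpha I\preceq\nabla^2f\preceq\beta I$ almost everywhere and $f$ has a minimizer $z_f$ with $|z_f|\le R$.
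\end{definition}

Every $f\in\cF$ satisfies
\begin{equation}\label{eq:basic}
\frac\alpha2|z-z_f|^2\le f(z)-\min f\le\frac\beta2|z-z_f|^2,\qquad|\nabla f(z)|\le\beta|z-z_f| .
\end{equation}
In particular, for fixed $Z\in\fg$ the functions $Zf$ are bounded and Lipschitz on $B$, uniformly in $f\in\cF$.

\paragraph{The Methods.}
We place no restriction on how gradients are turned into iterates.

\begin{definition}
A \emph{method with $n$ queries} chooses points $g_1,\dots,g_n\in B$ one after another and receives the answers
\[
o_k=Df(g_k)+\sigma\gamma_k ,
\]
where the $\gamma_k$ are independent standard Gaussian vectors in $\R^d$.
It then returns a point $\hat g\in B$.
Each choice is a measurable function of the earlier answers and, if the method is \emph{randomized}, of an independent random seed.
We write
\[
\cE_n(\sigma)\coloneqq\inf\ \sup_{f\in\cF}\E\big[f(\hat g)-\min f\big],
\]
where the infimum runs over randomized methods.
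We write $\cE_n^{\mathrm{det}}$ for the same quantity with $\sigma=0$ and deterministic methods.
\end{definition}

This covers \eqref{eq:update} with any step sizes computed from gradients, as well as momentum, quasi-Newton updates, and finite differences of Pansu gradients.

\begin{theorem}\label{thm:main}
Let $d,M\ge2$. For every $n\ge2$ the following hold.
\begin{enumerate}
\item\label{itm:det} $c\,n^{-\frac M{M-1}}\le\cE_n^{\mathrm{det}}\le C\,n^{-\frac M{M-1}}$.
\item\label{itm:ran} $\cE_n(0)\le Ce^{-cn}$.
\item\label{itm:noise} For every $0<\sigma\le1$,
\[
c\left[\frac{n^{-\frac{3M}{2M-2}}}{\log^4(n/\sigma)}+\Big(\frac{\sigma^2}n\Big)^{\frac M{2M-1}}\right]
\le\cE_n(\sigma)\le
C\left[n^{-\frac{3M}{2M-2}}+\Big(\frac{\sigma^2}n\Big)^{\frac M{2M-1}}\right].
\]
\end{enumerate}
\end{theorem}

The lower bounds are Propositions~\ref{prop:det}, \ref{prop:twopoint}, and \ref{prop:prior}.
The upper bounds are proved in Section~\ref{sec:upper}.

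\begin{remark}
The theorem measures the information contained in Pansu gradients.
A method that also sees exact function values can approximate $\nabla f$ by finite differences, and then its error decays exponentially.
We do not track the dependence of the constants on $d$ and $M$.
\end{remark}

\section{Perturbations Invisible to the Pansu Gradient}\label{sec:perturb}

We perturb a fixed smooth function $f_0$ that is minimized at the unit and whose Hessian on $B$ has its eigenvalues in a compact subinterval of $(\alpha,\beta)$.
For Theorem~\ref{thm:main} we take $f_0(z)=\frac{\alpha+\beta}4|z|^2$.
Any other choice only changes the constants.

\paragraph{From the Group to the Plane.}
Three signature coordinates suffice,
\[
x(g)=\langle g,e_1\rangle,\qquad y(g)=\langle g,e_2\rangle,\qquad w(g)=(M-1)!\,\langle g,e_1^{M-1}e_2\rangle .
\]
Note that $x$ and $y$ are also coordinates of $\log g$.
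We detect a displaced minimizer with the element $Z_*=\operatorname{ad}_{e_1}^{M-1}(e_2)/(M-1)!$ of degree $M$.
By \eqref{eq:basic}, every $f\in\cF$ satisfies
\begin{equation}\label{eq:detect}
|Z_*f(g)|\le C\,|\log g-z_f|,\qquad g\in B .
\end{equation}

\begin{definition}
Given $0<h\le1$, put
\[
r=h^{1/M},\qquad\Lambda=(r/h)^2=h^{-2\theta},\qquad p(g)=\big(x(g)/r,\ y(g)/r\big)\in\R^2 .
\]
For a compactly supported $A:\R^2\to\CC$ with Lipschitz gradient, define
\[
\phi_A(g)=h^2\Re\big(e^{\ii w(g)/h}A(p(g))\big),\qquad f_A=f_0+\phi_A,
\]
as well as
\begin{align*}
\|A\|_\Lambda&=\|A\|_\infty+\Lambda^{-1/2}\|\nabla A\|_\infty+\Lambda^{-1}\|\nabla^2A\|_\infty,\\
\cD A(s,t)&=\big(\partial_sA,\ \partial_tA+\ii s^{M-1}A\big).
\end{align*}
\end{definition}

\begin{lemma}\label{lem:phi}
The following hold, with constants independent of $h$ and $A$.
\begin{enumerate}
\item\label{itm:D} The first two entries of $D\phi_A$ are $\frac{h^2}r\Re\big(e^{\ii w/h}\,\cD A(p)\big)$, and the others vanish.
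\item\label{itm:Z} $Z_*\phi_A=h\Re\big(\ii e^{\ii w/h}A(p)\big)$.
\item\label{itm:size} As a function on $\cH$, $\phi_A$ has gradient bounded by $Ch\|A\|_\Lambda$ and Hessian bounded by $C\|A\|_\Lambda$.
\item\label{itm:class} There is $c_0>0$ such that $\|A\|_\Lambda\le c_0$ implies $f_A\in\cF$ and $|z_{f_A}|\le Ch\|A\|_\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
(\ref{itm:D}) For a word $a$, the field $e_j$ maps $\langle g,a\rangle$ to $\langle ge_j,a\rangle$.
On $G$ we have $\langle g,e_1^{M-1}\rangle=x^{M-1}/(M-1)!$.
Hence $e_1x=1$, $e_2y=1$, $e_2w=x^{M-1}$, and all other derivatives of $x,y,w$ along the fields $e_j$ vanish.
The claim follows from the chain rule and $x^{M-1}/h=(x/r)^{M-1}/r$.

(\ref{itm:Z}) We have $ge^{tZ_*}=g+tZ_*$, with $w(Z_*)=1$ and $x(Z_*)=y(Z_*)=0$.

(\ref{itm:size}) The coordinates $x,y,w$ are linear on $\cH$.
A derivative in $w$ produces a factor $\ii/h$.
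A derivative in $x$ or $y$ falls on $A$ and produces a factor $1/r=\Lambda^{-1/2}/h$.

(\ref{itm:class}) Since $\exp$ is smooth, the bounds of Item~\ref{itm:size} also hold on $B$ in the coordinates $z$.
For small $c_0$ this gives $\alpha I\preceq\nabla^2f_A\preceq\beta I$ and $|\nabla f_A(0)|\le Ch\|A\|_\Lambda<\alpha R$.
As $\langle\nabla f_A(z),z\rangle\ge\alpha|z|^2-|\nabla f_A(0)||z|$, the function has a minimizer within distance $|\nabla f_A(0)|/\alpha$ of the origin.
\end{proof}

\paragraph{Hiding from Finitely Many Points.}
The equation $\cD A=0$ has no nonzero solution on an open set, since the form $s^{M-1}dt$ is not closed.
The next lemma solves it at $n$ arbitrary points.
Correcting each point with its own bump would give a bound that depends on the distances between the points.
We avoid this by prescribing the mixed derivative of the phase of $A$.

\begin{lemma}\label{lem:invisible}
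For any $p_1,\dots,p_n\in\R^2$ there is a function $A:\R^2\to\CC$ with Lipschitz gradient such that
\begin{enumerate}
\item $A(0)=1$, $|A|=1$ on $[-1,1]^2$, and $A=0$ outside $[-2,2]^2$;
\item $\cD A(p_k)=0$ for $k=1,\dots,n$;
\item $\|A\|_\infty\le1$, $\|\nabla A\|_\infty\le C$, and $\|\nabla^2A\|_\infty\le Cn$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S\subset\R$ consist of the coordinates of the points $p_k$, their negatives, and $\pm1,\pm2$.
Then $|S|\le8n$.
Write $\rho(s)=\operatorname{dist}(s,S)$ and $P(s)=s^{M-1}$.

\emph{The phase.}
Off the finite set $S\times S$ define
\[
\kappa(s,t)=\frac{\rho(s)^2}{\rho(s)^2+\rho(t)^2}\in[0,1],
\qquad\text{and put}\qquad
u(s,t)=\int_0^s\!\!\int_0^tP'(a)\,\kappa(a,b)\,db\,da .
\]
By dominated convergence $u$ is $C^1$, with
\begin{equation}\label{eq:du}
\partial_su(s,t)=P'(s)\int_0^t\kappa(s,b)\,db,\qquad
\partial_tu(s,t)=\int_0^sP'(a)\,\kappa(a,t)\,da .
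\end{equation}
If $s\in S$, then $\kappa(s,\cdot)=0$ almost everywhere.
If $t\in S$, then $\kappa(\cdot,t)=1$ almost everywhere.
Since $P(0)=0$, we obtain
\begin{equation}\label{eq:grid}
\nabla u(s,t)=(0,s^{M-1})\qquad\text{on }S\times S .
\end{equation}
By \eqref{eq:du}, $|\nabla u|\le C$ on $[-2,2]^2$.
For $b\notin S$ the function $\kappa(\cdot,b)$ is Lipschitz, and for almost every $s$
\[
|\partial_s\kappa(s,b)|=\frac{2\rho(s)\rho(b)^2}{(\rho(s)^2+\rho(b)^2)^2}
\le\frac{2\rho(s)}{\rho(s)^2+\rho(b)^2}
\le\sum_{q\in S}\frac{2\rho(s)}{\rho(s)^2+(b-q)^2}.
\]
Each summand has integral $2\pi$ over $b\in\R$, whatever the value of $\rho(s)>0$.
Fubini's theorem therefore gives
\[
\int_\R|\kappa(s,b)-\kappa(s',b)|\,db\le2\pi|S|\,|s-s'| .
\]
The same holds with the two variables exchanged, because $\kappa(s,t)=1-\kappa(t,s)$.
Inserting this into \eqref{eq:du} shows that $\nabla u$ is $Cn$-Lipschitz on $[-2,2]^2$.

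\emph{The cutoff.}
Let $\omega=\min(1,4|S|\rho)$.
The set $\{\omega<1\}$ has measure at most $1/2$, so $\int_1^2\omega\ge1/2$.
Let $\chi$ be the even function that equals $1$ on $[0,1]$, equals $\int_s^2\omega\big/\int_1^2\omega$ at $s\in[1,2]$, and vanishes on $[2,\infty)$.
Then $\chi'$ vanishes on $S$, is bounded by $2$, and is $8|S|$-Lipschitz.

Now put $A(s,t)=\chi(s)\chi(t)e^{-\ii u(s,t)}$.
The first and third properties follow from the above.
On $S\times S$ we have $\nabla A=-\ii A\nabla u$, so \eqref{eq:grid} gives the second.
\end{proof}

\section{Lower Bounds For Pansu Gradient Methods}\label{sec:lower}

\paragraph{Deterministic Methods.}
Here the queries can be predicted, and Lemma~\ref{lem:invisible} applies directly.

\begin{proposition}\label{prop:det}
$\cE_n^{\mathrm{det}}\ge c\,n^{-1/\theta}$.
\end{proposition}
\begin{proof}
Choose $h$ so that $\Lambda=n$, that is $h^2=n^{-1/\theta}$.
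Run the method on $f_0$, and let $g_1,\dots,g_n$ be its queries and $\hat g$ its output.
Let $A$ be given by Lemma~\ref{lem:invisible} for the points $p(g_k)$.
Then $\|A\|_\Lambda\le C$, so $f=f_{-\ii c_1A}$ belongs to $\cF$ for a small constant $c_1>0$.

By Lemma~\ref{lem:phi}, $Df(g_k)=Df_0(g_k)$ for every $k$.
By induction on $k$, the method makes the same queries on $f$ as on $f_0$, and it returns the same point.
The same lemma gives $Z_*f(1)=c_1h$, so $|z_f|\ge ch$ by \eqref{eq:detect}.
Since $z_{f_0}=0$, the point $\log\hat g$ is at distance at least $ch/2$ from one of the two minimizers.
The claim follows from \eqref{eq:basic}.
\end{proof}

\begin{remark}
The hard objective can be taken $C^\infty$.
Mollifications of $A$ obey the same derivative bounds and converge to $A$ in $C^1$.
The values and gradients at $0,p(g_1),\dots,p(g_n)$ can then be restored by adding finitely many fixed smooth bumps, with coefficients that tend to zero.
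\end{remark}

\paragraph{Large Noise.}
A perturbation of size $h^2$ that is spread over a horizontal distance $r$ has a Pansu gradient of size $h^2/r$.
This is much smaller than its full gradient, which is of size $h$.

\begin{proposition}\label{prop:twopoint}
For $0<\sigma\le1$ we have $\cE_n(\sigma)\ge c\,(\sigma^2/n)^{1/(1+\theta)}$.
\end{proposition}
\begin{proof}
Fix a smooth compactly supported $A$ with $A(0)=-\ii c_1$, $c_1>0$, and $\|A\|_\Lambda\le c_0$ for all $\Lambda\ge1$.
As before, $f_A\in\cF$ and $|z_{f_A}|\ge ch$.
Moreover $|D\phi_A|\le Ch^2/r=Ch^{1+\theta}$ everywhere.
Consider the joint law of the seed and the answers under $f_0$ and under $f_A$.
By the chain rule, the Kullback--Leibler divergence of these two laws is at most $Cnh^{2+2\theta}/\sigma^2$.
Choose $h^{2+2\theta}=c\sigma^2/n$ with $c$ so small that, by Pinsker's inequality, their total variation distance is at most $1/2$.
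Then for one of the two objectives, $\log\hat g$ is at distance at least $|z_{f_A}|/2$ from the minimizer with probability at least $1/4$.
By \eqref{eq:basic} its expected error is at least $ch^2$.
\end{proof}

\paragraph{Small Noise.}
Against a randomized method the objective has to be chosen before the queries are known.
We draw it from a Gaussian prior.
Lemma~\ref{lem:invisible} then exhibits, after the queries have been made, a direction in which the posterior is still wide.
The noise ensures that only logarithmically many scales are needed.

\begin{proposition}\label{prop:prior}
For $0<\sigma\le1$ and $n\ge2$ we have $\cE_n(\sigma)\ge c\,n^{-3/(2\theta)}\log^{-4}(n/\sigma)$.
\end{proposition}
\begin{proof}
Since $\cE_n(\sigma)$ is nonincreasing in $n$, we may assume that $n$ exceeds a large constant.
Choose $h$ so that $\Lambda=n^{3/2}$, that is $h^2=n^{-3/(2\theta)}$, and put $J=\lceil\log_2(\Lambda/\sigma)\rceil$.

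\emph{The prior.}
Let $(\psi_\nu)$ be the wavelets of Appendix~\ref{app:wavelets}, and let $|\nu|$ denote the level of $\psi_\nu$.
Let $\mathcal I$ be the set of indices with $|\nu|\le J$ for which the support of $\psi_\nu$ meets $[-2,2]^2$.
It contains at most $C4^j$ indices of level $j$.
We regard $\CC^{\mathcal I}$ as a real Euclidean space, and for $\xi\in\CC^{\mathcal I}$ we put
\[
A_\xi=\sum_{\nu\in\mathcal I}\tau_{|\nu|}\,\xi_\nu\psi_\nu,\qquad
\tau_j=\tau\min(1,\Lambda4^{-j}),\qquad\tau=c_2J^{-3/2}.
\]
The supports on each level have bounded overlap, so
\[
\|A_\xi\|_\Lambda\le C\max_\nu|\xi_\nu|\sum_{j=0}^J\tau_j\max(1,4^j/\Lambda)\le C\tau J\max_\nu|\xi_\nu| .
\]
Let $\zeta$ be a standard Gaussian vector in $\CC^{\mathcal I}$, and run the method on $f=f_{A_\zeta}$.
By a union bound, $\max_\nu|\zeta_\nu|\le C\sqrt J$ with probability at least $9/10$.
If the constant $c_2$ is small, Lemma~\ref{lem:phi} gives
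\begin{equation}\label{eq:good}
\mathbb P\big(f\in\cF\text{ and }|z_f|\le Ch\big)\ge9/10 .
\end{equation}

\emph{The posterior.}
Fix the seed. The joint density of $\zeta$ and the answers is proportional to
\[
\exp\Big(-\frac12|\xi|^2-\frac1{2\sigma^2}\sum_{k=1}^n\big|o_k-Df_0(g_k)-D\phi_{A_\xi}(g_k)\big|^2\Big),
\]
where $g_k$ depends only on $o_1,\dots,o_{k-1}$.
The map $\xi\mapsto\phi_{A_\xi}$ is real linear.
Given the seed and the answers, $\zeta$ is therefore Gaussian, and its inverse covariance is the quadratic form
\[
Q(\xi)=|\xi|^2+\sigma^{-2}\sum_{k=1}^n|D\phi_{A_\xi}(g_k)|^2 .
\]
The seed and the answers also determine $\hat g$.
Hence $Z_*f(\hat g)$ is conditionally Gaussian, with variance
\begin{equation}\label{eq:variance}
V=\sup_{\xi\ne0}\frac{\big(Z_*\phi_{A_\xi}(\hat g)\big)^2}{Q(\xi)} .
\end{equation}

\emph{A wide direction.}
Write $p_k=p(g_k)$ and $\hat p=p(\hat g)$.
We claim that
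\begin{equation}\label{eq:wide}
V\ge ch^2J^{-4}\qquad\text{whenever }\hat p\in[-1,1]^2 .
\end{equation}
Take $A$ from Lemma~\ref{lem:invisible} for $p_1,\dots,p_n$, and multiply it by a constant of modulus one so that $\ii e^{\ii w(\hat g)/h}A(\hat p)=1$.
Let $a_\nu$ be its wavelet coefficients.
For $\nu\in\mathcal I$, put $\xi_\nu=a_\nu/\tau_{|\nu|}$ if the support of $\psi_\nu$ contains one of $p_1,\dots,p_n,\hat p$, and put $\xi_\nu=0$ otherwise.

At these $n+1$ points, $A_\xi$ has the same value and gradient as $\sum_{|\nu|\le J}a_\nu\psi_\nu$.
By Lemma~\ref{lem:wavelet}, these differ from the value and gradient of $A$ by at most
\[
Cn2^{-J}\le C\sigma n^{-1/2}.
\]
For large $n$ this gives $Z_*\phi_{A_\xi}(\hat g)\ge h/2$.
It also gives $|\cD A_\xi(p_k)|\le C\sigma n^{-1/2}$, because $\cD A(p_k)=0$ and the coefficient $s^{M-1}$ is bounded on the support of $A_\xi$.
As $h^2/r\le1$, the second term of $Q(\xi)$ is at most $C$.

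It remains to bound $|\xi|^2$.
On level $j$ at most $C\min(4^j,n)$ entries of $\xi$ are nonzero, and $|a_\nu|\le C\min(2^{-j},n4^{-j})$ by Lemma~\ref{lem:wavelet}.
If $4^j\le\Lambda$, level $j$ contributes at most $C4^j\cdot4^{-j}\tau^{-2}=C\tau^{-2}$.
If $4^j>\Lambda$, it contributes at most
\[
Cn\,\frac{(n4^{-j})^2}{(\tau\Lambda4^{-j})^2}=C\,\frac{n^3}{\tau^2\Lambda^2}=C\tau^{-2}.
\]
Thus $Q(\xi)\le CJ\tau^{-2}\le CJ^4$, and \eqref{eq:variance} yields \eqref{eq:wide}.

\emph{Conclusion.}
A Gaussian variable of variance $V$ has density at most $(2\pi V)^{-1/2}$.
By \eqref{eq:wide}, for a small constant $c_3$ the event
\[
\hat p\in[-1,1]^2\quad\text{and}\quad|Z_*f(\hat g)|\le c_3hJ^{-2}
\]
has probability at most $1/10$.
With probability at least $4/5$ it fails while the event in \eqref{eq:good} holds.
In that case there are two possibilities.
If $\hat p\notin[-1,1]^2$, then $|\log\hat g|\ge r=h\Lambda^{1/2}$, so $|\log\hat g-z_f|\ge h$ for large $n$.
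Otherwise \eqref{eq:detect} gives $|\log\hat g-z_f|\ge chJ^{-2}$.
By \eqref{eq:basic},
\[
\E\big[\mathbf 1_{\{f\in\cF\}}\,(f(\hat g)-\min f)\big]\ge ch^2J^{-4}.
\]
The left side is at most the worst expected error over $\cF$, and $J\le C\log(n/\sigma)$.
\end{proof}

\section{Descent with Loops and Random Scales}\label{sec:upper}

Fix a basis of $\fg$ consisting of iterated brackets $[e_{j_1},[e_{j_2},\dots,e_{j_k}]]$ with $1\le k\le M$.
The corresponding vector fields form a smooth frame.
On $B$, the gradient $\nabla f(g)$ is therefore obtained from the $N$ numbers $Zf(g)$ by a known bounded matrix.
We give two ways to estimate these numbers.

\paragraph{Integrating Along Loops.}
The first estimator integrates the Pansu gradient along a short path from $g$ to $ge^{hZ}$.

\begin{lemma}\label{lem:loops}
There is a constant $0<h_0\le1/2$ with the following property.
For $|\log g|\le R$ and $0<h\le h_0$, one can estimate $\nabla f(g)$, uniformly over $f\in\cF$,
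\begin{enumerate}
\item with error at most $Ch$, from $Ch^{-2\theta}$ exact deterministic queries;
\item with root mean square error at most $Ch$, from $C(h^{-4\theta/3}+\sigma^2h^{-2-2\theta})$ randomized queries with noise $\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z$ be a basis element of degree $k$.
Fix a factorization $e^Z=e^{v_1}\cdots e^{v_\ell}$ with $v_j\in\R^d$.
Dilating by $\lambda=h^{1/k}\le h^{1/M}$ gives $e^{hZ}=e^{\lambda v_1}\cdots e^{\lambda v_\ell}$.
If $h_0$ is small, all points below lie in $B$, and
\[
hZf(g)+O(h^2)=f(ge^{hZ})-f(g)=\sum_{j=1}^\ell\int_0^1q_j(t)\,dt,
\]
where
\[
q_j(t)=\lambda\big\langle Df(ge^{\lambda v_1}\cdots e^{\lambda v_{j-1}}e^{t\lambda v_j}),\,v_j\big\rangle .
\]
It suffices to estimate each integral with error $O(h^2)$.
The function $q_j$ is $C\lambda^2$-Lipschitz, and $\lambda^2\le h^{2-2\theta}$.
Divide $[0,1]$ into $m$ equal intervals, make one query in each, and average.

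With exact queries at the midpoints the error is at most $C\lambda^2/m$, so $m\ge h^{-2\theta}$ suffices.
With independent uniform points in the intervals the estimate is unbiased, and its variance is at most $C\lambda^4/m^3+C\sigma^2\lambda^2/m$.
This is $O(h^4)$ once $m\ge h^{-4\theta/3}+\sigma^2h^{-2-2\theta}$.
\end{proof}

\paragraph{Differencing at a Random Scale.}
One would like to compute $[X,Y]f=X(Yf)-Y(Xf)$ from difference quotients.
The second derivatives of $f$ cancel in this expression, but their difference quotients need not cancel at any place and scale that are fixed in advance.
They do nearly cancel at most places and scales.
The result $[X,Y]f$ is again a Lipschitz function, so the procedure can be repeated.

\begin{lemma}\label{lem:scales}
Let $Z$ be an iterated bracket of degree $k$, let $K\subset B$ be compact, and let $h>0$.
For $g\in K$, a randomized procedure with at most $2^{k+1}-2$ exact queries estimates $Zf(g)$ with root mean square error at most $h$, for every $f\in\cF$.
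\end{lemma}
\begin{proof}
We use induction on $k$, and in this proof constants may depend on $K$.
For $k=1$ one query gives the exact value.
Otherwise write $Z=[X,Y]$, where $X=e_j$ and $Y$ has degree $k-1$.
Let $X(z),Y(z)$ denote the coefficient vectors of these fields.
Put $z_0=\log g$, $a=X(z_0)$, and $b=Y(z_0)$, so that $Z(z_0)=\partial_aY(z_0)-\partial_bX(z_0)$.

Let $\eta>0$ be small. For $|z-z_0|\le\eta$ and $0<t\le\eta$ consider
\[
T=\frac{Yf(z+ta)-Yf(z)-Xf(z+tb)+Xf(z)}t .
\]
Since $\nabla f$ is bounded and Lipschitz,
\begin{align*}
Yf(z+ta)-Yf(z)
&=\langle\nabla f(z+ta)-\nabla f(z),Y(z+ta)\rangle\\
&\qquad+\langle\nabla f(z),Y(z+ta)-Y(z)\rangle\\
&=\partial_bf(z+ta)-\partial_bf(z)+t\langle\nabla f(z_0),\partial_aY(z_0)\rangle+O(t\eta).
\end{align*}
The same calculation for $Xf$ gives
\begin{equation}\label{eq:T}
T=Zf(g)+\Delta_tf(z)+O(\eta),
\end{equation}
where
\[
\Delta_tf(z)=\frac{\partial_bf(z+ta)-\partial_bf(z)-\partial_af(z+tb)+\partial_af(z)}t .
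\]

Let $F$ be the product of $f-\min f$ with a fixed smooth cutoff that is supported in $B$ and equals one near $K$.
Then $\|\nabla^2F\|_{L^2}\le C$, and $\Delta_tF(z)=\Delta_tf(z)$ if $\eta$ is small.
The operator $\Delta_t$ is a Fourier multiplier on $\fg\simeq\R^N$, with symbol
\[
\frac{\ii}t\Big(\langle\xi,b\rangle\big(e^{\ii t\langle\xi,a\rangle}-1\big)-\langle\xi,a\rangle\big(e^{\ii t\langle\xi,b\rangle}-1\big)\Big).
\]
The terms of first order in $t$ inside the parentheses cancel.
The symbol is thus bounded by $C|\xi|^2\min\big(t|\xi|,(t|\xi|)^{-1}\big)$.
The sum of its squared modulus over all dyadic $t$ is at most $C|\xi|^4$, and Plancherel's theorem gives
\[
\sum_{l\in\mathbb Z}\|\Delta_{2^{-l}}F\|_{L^2}^2\le C\|\nabla^2F\|_{L^2}^2\le C .
\]
Choose $z$ uniformly in the ball of radius $\eta$ about $z_0$.
Independently, choose $t$ uniformly among the $J=\lceil\eta^{-N-2}\rceil$ largest powers of two below $\eta$.
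Then $\E|\Delta_tf(z)|^2\le C\eta^{-N}/J\le C\eta^2$.

The two values of $Xf$ in $T$ cost one query each.
We estimate the two values of $Yf$ with conditional root mean square error $t\eta$, by the induction hypothesis on a slightly larger compact set.
This uses at most $2+2(2^k-2)=2^{k+1}-2$ queries in all.
By \eqref{eq:T} the total root mean square error is at most $C\eta$, which is at most $h$ for small $\eta$.
\end{proof}

\paragraph{The Descent.}
It remains to insert these estimates into projected gradient descent.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Let $\Pi$ be the projection onto $\{|z|\le R\}$, and put $h_k=h_0(1-\frac\alpha{2\beta})^k$.
Starting from $z_0=0$, define
\[
z_{k+1}=\Pi(z_k-v_k/\beta),
\]
where $v_k$ estimates $\nabla f(z_k)$ with conditional root mean square error at most $Ch_k$.
The map $z\mapsto z-\nabla f(z)/\beta$ is $(1-\alpha/\beta)$-Lipschitz, $\Pi$ is $1$-Lipschitz, and both fix $z_f$.
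By Minkowski's inequality, $b_k=(\E|z_k-z_f|^2)^{1/2}$ satisfies $b_{k+1}\le(1-\alpha/\beta)b_k+Ch_k$.
Hence $b_k\le Ch_k$.

Given $h\le h_0$, stop at the first $k$ with $h_k\le h$.
By \eqref{eq:basic} the expected error is at most $Ch^2$.
With the estimators of Lemma~\ref{lem:loops} the costs of the steps form geometric series, and with Lemma~\ref{lem:scales} each step has bounded cost.
In the settings of Items~\ref{itm:det}, \ref{itm:ran}, and \ref{itm:noise}, the total number of queries is therefore at most
\[
Ch^{-2\theta},\qquad C\log(1/h),\qquad\text{and}\qquad C\big(h^{-4\theta/3}+\sigma^2h^{-2-2\theta}\big).
\]
These are at most $n$ if, for a large constant $C'$, we take respectively
\[
h^2=C'n^{-1/\theta},\qquad h^2=e^{-n/C'},\qquad h^2=C'\Big(n^{-3/(2\theta)}+(\sigma^2/n)^{1/(1+\theta)}\Big).
\]
If this value of $h$ exceeds $h_0$, the bound holds trivially, since errors on $B$ are bounded.
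Substituting $\theta=1-1/M$ gives the stated exponents.
\end{proof}

\begin{remark}
By Chow's theorem each move between two query points is a finite composition of updates $g\mapsto ge^v$ with $v\in\R^d$, and these need no further queries.
The methods can thus be run on tracks by appending segments.
The method behind Item~\ref{itm:ran} uses extremely small difference quotients, and extreme precision cannot be avoided.
By Proposition~\ref{prop:prior}, reaching error $\varepsilon$ with $O(\log(1/\varepsilon))$ queries requires $\log(1/\sigma)\ge\varepsilon^{-1/4+o(1)}$.
\end{remark}

\section{Consequences For Scoring Rules on Tracks}\label{sec:scoring}

In \cite[Definition 4.1]{BO} a convex function $L$ with a unique minimum at the unit defines the right loss $L(\Phi(\bx)m^{-1})$ of an act $m$.
In the variable $g=m^{-1}$, the risk of the point mass at $\bx$ is $g\mapsto L(\Phi(\bx)g)$.
We show that our hard objectives can be taken of this form.

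Let $\alpha<2<\beta$ and take the quadratic loss $f_0(g)=|g-1|^2$ as the base function.
Its Hessian at $z=0$ is $2I$.
It therefore meets the requirements of Section~\ref{sec:perturb} once $R$ is small, which we now assume.

\begin{proposition}
Let $0<\eta<1$, and let $c_0$ be small enough in terms of $\eta$.
If $\|A\|_\Lambda\le c_0$, then there are a track $\bx$ and a function $L:\cH\to[0,\infty)$ with Lipschitz gradient such that
\begin{enumerate}
\item $L(1)=0$, and the Hessian of $L$ lies between $(2-\eta)I$ and $(2+\eta)I$ almost everywhere;
\item $f_A(g)-\min f_A=L(\Phi(\bx)g)$ for all $g\in B$.
\end{enumerate}
Consequently, all lower bounds in Theorem~\ref{thm:main} hold, with constants that also depend on $\eta$, when $\cF$ is restricted to risks of this form.
\end{proposition}
\begin{proof}
The function $F(\bt)=|\bt-1|^2+\phi_A(\bt)$ on $\cH$ extends $f_A$.
Let $g_*$ be the minimizer of $f_A$ on $B$, and let $\omega\in\cH$ be the gradient of $F$ at $g_*$.
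Then $\omega$ is normal to $G$ at $g_*$.
By Lemma~\ref{lem:phi}, $|g_*-1|+|\omega|\le Cc_0$ and the Hessian of $F$ is $2I+O(c_0)$.

Let $\pi$ be a smooth retraction of a neighbourhood of $\overline B$ in $\cH$ to the submanifold $G$.
Let $\Psi(\bt)$ be $\bt-\pi(\bt)$ multiplied by a fixed smooth cutoff that is compactly supported in this neighbourhood and equals one near $\overline B$.
Then $\Psi$ vanishes on $B$.
The derivative of $\pi$ at $g_*$ takes values in the tangent space of $G$, so the gradient of $\langle\omega,\Psi\rangle$ at $g_*$ is $\omega$.
Thus $\widetilde F=F-\langle\omega,\Psi\rangle$ extends $f_A$, has Hessian $2I+O(c_0)$ on $\cH$, and has zero gradient at $g_*$.

Put $L(\bt)=\widetilde F(g_*\bt)-\widetilde F(g_*)$, and choose $\bx$ with $\Phi(\bx)=g_*^{-1}$.
Multiplication by $g_*$ is a linear map within $O(c_0)$ of the identity, so both properties hold for small $c_0$.
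The last assertion follows because Section~\ref{sec:lower} only counts errors on objectives $f_A$ with $\|A\|_\Lambda\le c_0$.
\end{proof}

\begin{remark}
The method is not told $L$ or $\bx$.
If the loss is known to be exactly quadratic, the risk is a polynomial of bounded degree, and finitely many exact queries determine it up to a constant.
The proposition shows that this is a special feature of that loss.
No deterministic method that uses only Pansu gradients has a uniform exponential rate for all convex losses with Hessian near $2I$.
\end{remark}

\appendix
\section{Wavelet coefficients}\label{app:wavelets}

We use the following theorem of Daubechies \cite[Chapters 6, 7, and 10]{Daubechies}.
There are real compactly supported $C^2$ functions $\psi^0,\dots,\psi^3$ on $\R^2$ such that $\psi^1,\psi^2,\psi^3$ are orthogonal to affine functions, and
\[
\psi^0(\cdot-k),\qquad 2^j\psi^e(2^j\cdot-k)\qquad(j\ge0,\ k\in\mathbb Z^2,\ e=1,2,3)
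\]
form an orthonormal basis of $L^2(\R^2)$.
We write $\psi_\nu$ for these functions without the factor $2^j$.
The level $|\nu|$ is $j$, and it is $0$ for the translates of $\psi^0$.
Every point lies in the supports of at most $C$ functions of each level, and $\|\nabla^l\psi_\nu\|_\infty\le C2^{l|\nu|}$ for $l=0,1,2$.

\begin{lemma}\label{lem:wavelet}
Let $A$ be compactly supported, with $\|A\|_\infty+\|\nabla A\|_\infty\le C$ and with a $Cn$-Lipschitz gradient.
Put $a_\nu=4^{|\nu|}\int A\psi_\nu$. Then
\[
|a_\nu|\le C\min\big(2^{-|\nu|},n4^{-|\nu|}\big)
\qquad\text{and}\qquad
\Big\|A-\sum_{|\nu|\le J}a_\nu\psi_\nu\Big\|_{C^1}\le Cn2^{-J}.
\]
\end{lemma}
\begin{proof}
On level $0$ the first bound follows from $\|A\|_\infty\le C$.
On level $j\ge1$ the support of $\psi_\nu$ has diameter at most $C2^{-j}$.
Subtracting from $A$ its Taylor polynomial of degree $0$ or $1$ at a point of this support does not change $a_\nu$, and this gives the two bounds on $|a_\nu|$.
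By bounded overlap, the terms of level $j$ then have a sum of $C^1$ norm at most $Cn2^{-j}$.
The series $\sum_\nu a_\nu\psi_\nu$ converges to $A$ in $L^2$, hence also in $C^1$, and summing over $j>J$ gives the last bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{BO} P.~Bonnier and H.~Oberhauser. Proper scoring rules, gradients, divergences, and entropies for paths and time series. arXiv:2111.06314, 2021.

\bibitem{PT} B.~T. Polyak and A.~B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Problems of Information Transmission}, 26, 1990.

\bibitem{Shamir} O.~Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. In \emph{Conference on Learning Theory}, 2013.

\bibitem{HM} L.~Hamilton and A.~Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. In \emph{Advances in Neural Information Processing Systems}, 2021.

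\bibitem{CB} C.~Criscitiello and N.~Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In \emph{Conference on Learning Theory}, 2022.

\bibitem{Han} A.~Han. The blessing and curse of curvature in higher-order optimization: horospherical versus geodesic convexity. arXiv:2608.06719, 2026.

\bibitem{KT} L.~Kong and M.~Tao. Quantitative convergences of Lie group momentum optimizers. arXiv:2405.20390, 2024.

\bibitem{Brockett} R.~W. Brockett. Asymptotic stability and feedback stabilization. In \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983.

\bibitem{AKP} M.~Abdelgalil, M.~Krstic, and J.~I. Poveda. Stochastic Lie-bracket approximations for zeroth-order optimization on manifolds. arXiv:2609.38069, 2026.

\bibitem{GS} P.~Gassiat and F.~Suciu. A gradient flow on control space with rough initial condition. arXiv:2407.11817, 2024.

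\bibitem{Alberti} G.~Alberti. A Lusin type theorem for gradients. \emph{Journal of Functional Analysis}, 100, 1991.

\bibitem{Balogh} Z.~M. Balogh. Size of characteristic sets and functions with prescribed gradient. \emph{Journal f\"ur die reine und angewandte Mathematik}, 564, 2003.

\bibitem{AMM} G.~Alberti, A.~Massaccesi, and A.~Merlo. Tangency sets of non-involutive distributions and unrectifiability in Carnot--Carath\'eodory spaces. arXiv:2503.01373, 2025.

\bibitem{Montgomery} R.~Montgomery. Hearing the zero locus of a magnetic field. \emph{Communications in Mathematical Physics}, 168, 1995.

\bibitem{Bakhvalov} N.~S. Bakhvalov. On the approximate calculation of multiple integrals. \emph{Journal of Complexity}, 31, 2015. Russian original 1959.

\bibitem{TWW} J.~F. Traub, G.~W. Wasilkowski, and H.~Wo\'zniakowski. \emph{Information-Based Complexity}. Academic Press, 1988.

\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

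\bibitem{Dorronsoro} J.~R. Dorronsoro. A characterization of potential spaces. \emph{Proceedings of the American Mathematical Society}, 95, 1985.

\bibitem{FV} P.~K. Friz and N.~B. Victoir. \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.

\bibitem{DGN} D.~Danielli, N.~Garofalo, and D.-M. Nhieu. Notions of convexity in Carnot groups. \emph{Communications in Analysis and Geometry}, 11, 2003.

\bibitem{CCP} A.~Calogero, G.~Carcano, and R.~Pini. Twisted convex hulls in the Heisenberg group. \emph{Journal of Convex Analysis}, 14, 2007.

\bibitem{Daubechies} I.~Daubechies. \emph{Ten Lectures on Wavelets}. SIAM, 1992.

\end{thebibliography}

\end{document}
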